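# Doubly exponential worst-case complexity of the PGM for zero-norm regularized quadratic optimization with sphere constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Pan and Bi proved that the proximal gradient method (PGM) for a zero-norm regularized quadratic form on the unit sphere converges linearly from every starting point. This paper determines how late that convergence can set in. For $L$-bit data in dimension $p$, with $L\ge p^4$, exact arithmetic and a fixed tie-breaking order, the worst-case number of iterations needed to come within distance $1/2$ of the limit is $2^{L\,2^{\Theta(p)}}$. The lower bound holds for every fixed admissible rational step-size parameter. It uses sparse principal component analysis (PCA) instances with an exponentially small regularization parameter and a coordinate vector as starting point. The same construction shows that locating the limit of the PGM is EXPTIME-hard.

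**Keywords:** iteration complexity; zero-norm; sphere constraint; PGM; EXPTIME-hardness

## 1 Introduction

Let $\mathcal S$ be the unit sphere of $\mathbb R^p$, and let $\|x\|_0$ count the nonzero entries of $x$. For a symmetric matrix $A$ and a parameter $\nu>0$, consider

$$\min_{x\in\mathcal S}\Big\{\Phi_\nu(x):=x^{\mathbb T}Ax+\nu\|x\|_0\Big\}.\tag{1}$$

When $-A$ is a covariance matrix, this is the sparse PCA problem. Wu, Pan and Bi [15] solve it by the PGM

$$x^{k+1}\in\arg\min_{x\in\mathcal S}\Big\{2\langle Ax^k,x-x^k\rangle+\frac\tau2\|x-x^k\|^2+\nu\|x\|_0\Big\},\tag{2}$$

where $\tau=2\gamma\|A\|$ and $\gamma>1$. They show that the objective has Kurdyka-Łojasiewicz (KL) exponent $1/2$. They deduce that every sequence generated by (2) has a limit $x^*$ with

$$\|x^k-x^*\|\le c_1\varrho^k\quad\text{for some }c_1>0\text{ and }\varrho\in[0,1).\tag{3}$$

We ask how far (3) can be strengthened to a bound in terms of the size of the data.

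KL arguments [1, 9] identify the type of a convergence rate but leave its constants unspecified. Recently, Chen, Pan and Qi [2] found sharp KL exponents for piecewise linear-quadratic functions on the sphere, and Shams Solari [12] proved finite support identification under a margin condition for a related sparse PCA method. A counterexample of Iakovidis and Pensia [6] for the truncated power method concerns the quality of its output. The lower bounds closest to ours concern other algorithms. Du et al. [3] showed that gradient descent may need time exponential in the dimension to pass a chain of saddle points. Predicting the output of Dantzig's simplex method [4] or of $k$-means [11] is PSPACE-complete.

Our main result is that the PGM can be slower by a further exponential. Theorem 3.1 bounds the number of iterations by $2^{L\,2^pp^{O(1)}}\ln(2/\varepsilon)$ for $L$-bit data, accuracy $\varepsilon$ and a fixed tie-breaking order. For each rational $\gamma>1$, large $p$ and $L\ge p^4$, Theorem 5.1 gives a sparse PCA instance on which the iterates stay far from their limit, in both distance and value, for $2^{L\,2^{p/12}}$ steps. By comparison, enumerating supports solves (1) globally with fewer than $2^p$ eigenvalue computations. Theorem 5.2 shows that locating the limit is EXPTIME-hard, so it is unconditionally impossible in polynomial time. All results assume exact arithmetic. The lower bounds use a prescribed starting point and an exponentially small ratio $\nu/\|A\|$; Remark 3.1 explains why restrictions of this kind are necessary.

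The construction borrows several ideas. Geometrically growing delays near successive saddle points appear in [3, 10]. A binary counter with widely separated weights drives the symmetric Hopfield networks of Šíma and Orponen [14], which simulate polynomial-space computations. Storing numbers in delays goes back at least to [8], and our encoding of a Turing machine follows [13]. The new ingredient is a symmetric pair of coordinates that enters and leaves the support simultaneously. It switches a direction between stable and unstable without disturbing an arbitrarily small component along that direction, so the same direction can be reused exponentially often.

## 2 Notations and preliminaries

We write $\mathbf e_i$ for the coordinate vectors, $t_+=\max(t,0)$, and $x_J$, $A_{JJ}$ for subvectors and principal submatrices. The norm of a matrix is its spectral norm, and $p\ge2$. An *$L$-bit instance* consists of $A$, $\nu>0$, $\tau>2\|A\|$ and $x^0=\xi/\|\xi\|$, where $\nu$, $\tau$ and the entries of $A$ and $\xi$ are integers of absolute value at most $2^L$. Throughout,

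$$M:=\tfrac\tau2I-A\succ0.$$

### 2.1 One step of the PGM

The next lemma is essentially a restatement of [15, Proposition 4.1 and Lemma 4.2].

**Lemma 2.1** *Let $\zeta=Mx^k$ and $J=\mathrm{supp}(x^{k+1})$.*

*(i) The supports of the solutions of (2) are the nonempty sets maximizing $2\|\zeta_J\|-\nu|J|$, and $x^{k+1}_J=\zeta_J/\|\zeta_J\|$.*

*(ii) If $i\notin J$, then $\zeta_i^2\le\nu\|\zeta\|$. If $i\in J$ and $|J|\ge2$, then $\zeta_i^2\ge\frac\nu2(\|\zeta_J\|+\|\zeta_{J\setminus\{i\}}\|)$.*

*(iii) $\Phi_\nu(x^k)-\Phi_\nu(x^{k+1})\ge(x^{k+1}-x^k)^{\mathbb T}M(x^{k+1}-x^k)$.*

**Proof:** On $\mathcal S$, the objective of (2) equals $\nu\|x\|_0-2\langle\zeta,x\rangle$ plus a constant, so (i) follows from the Cauchy-Schwarz inequality. Comparing $J$ with $J\cup\{i\}$ and $J\setminus\{i\}$ gives (ii). Comparing $x^{k+1}$ with $x^k$, and using $\Phi_\nu(x)=\frac\tau2-x^{\mathbb T}Mx+\nu\|x\|_0$, gives (iii). □

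### 2.2 Integer linear recurrences

The following standard separation estimate is proved in Appendix A.

**Lemma 2.2** *Let $N$ be a symmetric positive definite integer matrix of order $q$, with distinct eigenvalues $\rho_i$ and spectral projections $\Pi_i$. Let $f,h\in\mathbb Z^q$, $R\ge\max(2,\|N\|)$ and $F\ge\max(2,\|f\|\|h\|)$. Write*

$$f^{\mathbb T}N^jh=\sum_ic_i\rho_i^j,\qquad c_i=f^{\mathbb T}\Pi_ih,$$

*and suppose that some $c_i\neq0$. For $\varepsilon\in(0,1)$ and $j\ge R^{O(q^2)}\ln(F/\varepsilon)$, the nonzero term with the largest $\rho_i$ has absolute value at least $1/\varepsilon$ times the sum of the absolute values of the other terms.*

## 3 Upper bound on the number of iterations

A *phase* is a maximal interval of indices on which $\mathrm{supp}(x^k)$ is constant. Within a phase with support $J$, the PGM is the power method for $M_{JJ}$. In this section the instance has $L$ bits, and $H$ denotes a quantity bounded by $2^{Lp^{O(1)}}$ that may change between occurrences.

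**Lemma 3.1** *There are at most $H$ phases, and all but at most $p2^p$ of them have length at most $H$.*

**Proof:** By integrality, the eigenvalues of $M$ lie in $[1/H,H]$. By Lemma 2.1(ii), every nonzero entry of $x^k$, $k\ge1$, satisfies

$$(x_i^k)^2\ge\min\{1,\nu/(2\|M\|)\}.\tag{4}$$

The nonzero entries of $x^0$ also have absolute value at least $1/H$. By Lemma 2.1(iii), each change of support therefore lowers $\Phi_\nu$ by at least some $\Delta\ge1/H$. Since $|\Phi_\nu|\le H$, the first claim follows.

By Lemma 2.1(iii) again, a phase longer than a suitable $H$ contains a step with $\|x^{k+1}-x^k\|\le\Delta/(3\|M\|)$. Then $\|M_{JJ}x_J^k-\lambda x_J^k\|\le\Delta/3$ for $\lambda=\|M_{JJ}x_J^k\|$. The Rayleigh quotient minimizes this residual over $\lambda$, so it lies within $\Delta/3$ of an eigenvalue of $M_{JJ}$. Hence $\Phi_\nu(x^k)$ lies within $\Delta/3$ of one of the at most $p2^p$ numbers $\frac\tau2-\lambda_i(M_{JJ})+\nu|J|$. Values in different phases differ by at least $\Delta$, so no number serves two phases. □

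**Theorem 3.1** *Suppose that ties in Lemma 2.1(i) are broken by a fixed order of the index sets, and let $n_s$ be the number of phases. For $\varepsilon\in(0,1)$, we have $\mathrm{supp}(x^k)=\mathrm{supp}(x^*)$ and $\|x^k-x^*\|\le\varepsilon$ whenever*

$$k\ge 2^{L\,p^{O(1)}\min(2^p,\,n_s)}\ln(2/\varepsilon).$$

**Proof:** Consider a phase with support $J$ that starts at time $t$. The point $x^t$ is a positive multiple of an integer vector $\xi^0$ of norm at most $H^{t+1}$. During the phase, $x^{t+j}$ is a positive multiple of the vector $\xi^j$ that vanishes outside $J$ and has $\xi^j_J=(2M_{JJ})^j\xi^0_J$.

The comparison of two candidate supports with $|J_1|\ge|J_2|$ is decided by the sign of $\sqrt{a_1}-\sqrt{a_2}-\sqrt{a_3}$, where

$$a_1=\|(2M\xi^j)_{J_1}\|^2,\quad a_2=\|(2M\xi^j)_{J_2}\|^2,\quad a_3=\nu^2(|J_1|-|J_2|)^2\|\xi^j\|^2.$$

This sign is determined by the signs of $a_1-a_2-a_3$ and $(a_1-a_2-a_3)^2-4a_2a_3$. Both are integer forms in $\xi^j$, of degrees $2$ and $4$. Each can thus be written as $f^{\mathbb T}N^jh$, where $N$ is a Kronecker power of $2M_{JJ}$ of order at most $p^4$.

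By Lemma 2.2, all these signs are constant for $j\ge H(t+1)$. So the phase either ends within $H(t+1)$ steps or never ends. Each finite phase therefore multiplies $t+1$ by at most $H$. Together with Lemma 3.1, this shows that the last phase starts by time $H^{\min(p2^p+1,\,n_s)}$.

For the last phase, apply Lemma 2.2 with $N=(2M_{JJ})^2$ and $f=h=\xi^0_J$. Its terms are the squared norms of the spectral components of $\xi_J^j$, so accuracy $\varepsilon$ is reached within $H(t+1)\ln(2/\varepsilon)$ further steps. By (4), the limit has support $J$. □

**Remark 3.1** Fix $\gamma$ and let $\nu\le\|A\|$. By (4) and Lemma 2.1(iii), each change of support after the first step lowers $\Phi_\nu$ by at least $\frac{\gamma-1}{2(\gamma+1)}\nu$. Thus $n_s=O(1+(\Phi_\nu(x^0)-\min\Phi_\nu)/\nu)$. For polynomial $L$, a doubly exponential delay requires an initial gap exponentially larger than $\nu$. It cannot occur with the choice $\nu=0.1\|A\|$ used in the experiments of [15], or when $(x^0)^{\mathbb T}Ax^0\le\lambda_{\min}(A)+\nu$.

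## 4 Running a program with the PGM

Fix a rational $\gamma>1$ and a finite set $\mathcal I$ of *timers* with a distinguished element $i_*$. In this section, constants in $O(\cdot)$ depend only on $\gamma$ and $|\mathcal I|$, and $p$ is sufficiently large in terms of these. Given an integer $B\ge30$, each timer is either *slow*, with $r_i=1/B$, or *fast*, with $r_i=3/4$.

### 4.1 Programs and executions

A *letter* is a nonempty subset of $\mathcal I$ or the special initializing letter $\{\circ\}$. A timer will be a small component of the iterate that grows while it belongs to the current letter and decays otherwise. Its *depth* is the logarithm of the factor by which it falls short of a fixed size. The next letter is read when a growing timer reaches that size.

**Definition 4.1** *An execution of a word $\{\circ\}S_1\cdots S_K$, with $S_j\subseteq\mathcal I$, consists of depths $\ell^0,\ldots,\ell^K\in[-0.1,\infty)^{\mathcal I}$ and durations $D_1,\ldots,D_K\ge0$ with the following properties.*

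*(i) The entries of $\ell^0$ have a common value, also written $\ell^0$, which is at least $1$.*

*(ii) $\ell_i^j=\ell_i^{j-1}-\phi\,r_iD_j$ for $i\in S_j$, and $\ell_i^j=\ell_i^{j-1}+\phi\,(1-r_i)D_j$ for $i\notin S_j$. The factor $\phi\in[0.9,1.1]$ depends only on $j$, on $r_i$ and on whether $i\in S_j$.*

*(iii) $\min_{i\in S_j}\ell_i^j\le0.1$.*

**Definition 4.2** *A program of height $m$ is a finite set of procedures with heights in $\{1,\ldots,m\}$. A procedure of height $1$ makes one call, to a letter. A procedure of height $h\ge2$ makes one call or two successive calls, to procedures of height $h-1$. There is a unique main procedure of height $m$, and expanding its calls gives the word of the program.*

We only use words of the form in Definition 4.1. A word built by $s$ concatenations of letters and previously built words has a program with $O(s^2)$ procedures, since single calls can be inserted to equalize heights.

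### 4.2 Construction of the instance

Given a program, we use the coordinates listed below, and $p$ is their number. Put

$$\beta=\frac1{2\gamma},\quad a=\frac\beta{100},\quad\omega=a^2,\quad\epsilon=\frac1p,\quad\sigma_h=\epsilon^{8h},\quad\alpha_0=a,\quad\alpha_h=\epsilon^2\sigma_h\alpha_{h-1},$$

$$T=\lceil\alpha_m^{-2}\rceil,\quad Z=2^mBT,\quad\eta=\frac\epsilon Z,\quad g=\frac{\eta^2}a,\quad\theta=\frac\epsilon{Z^4},\quad\delta=\epsilon\theta.$$

We take

$$\nu=\theta^2,\qquad x^0=\mathbf e_1,\qquad M=\begin{pmatrix}1&\theta b^{\mathbb T}\\ \theta b&W\end{pmatrix},$$

and describe $x$ as a positive multiple of $(1;\theta y)$. The coordinates of $y$, numbered $2,\ldots,p$, are called *units*. A unit $v$ has *rate* $\alpha$ if $W_{vv}=1-\alpha$, and its *level* is then $s_v=\alpha y_v$.

Each unit $v$ is given a *drive*, which is an affine function of the other units. Its constant term is $b_v$, and a term $c\,y_{v'}$ defines $W_{vv'}=W_{v'v}=c$. The resulting term $c\,y_v$ in $(Wy)_{v'}$ is called a *reaction*. No pair of units is specified twice, and unspecified entries are zero.

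**Chains.** A procedure $Q$ of height $h$ has an ordered chain of units of rate $\alpha_h$. It consists of a *start*, a *wait* and a *stop* unit for each call, followed by one *end* unit. A call to a letter counts as a call to each of its elements. If $X$ is a timer, the symbol $\circ$ or a procedure other than the main one, its *supply* is

$$P_X=-\frac12+\frac32\sum_{\text{calls to }X}(s_{\rm start}-s_{\rm stop}).\tag{5}$$

The main procedure has supply $1$. A unit $v$ in the chain of $Q$ has drive

$$P_Q+\kappa_vR_v,\qquad R_v=\epsilon+s_{v^-}-1+F_v.$$

Here $v^-$ is the predecessor of $v$, we read $s_{v^-}=1$ for the first unit, and $\kappa_v,F_v$ are as follows.

| Unit | $\kappa_v$ | $F_v$ |
|---|---|---|
| start or stop | $\sigma_h$ | $0$ |
| wait, for a call to a procedure $Q'$ | $\epsilon^6\sigma_h$ | $s_{\mathrm{end}(Q')}-1$ |
| wait, for a call to a letter $S$ | $\epsilon^6\sigma_1$ | $2\epsilon(\sum_{i\in S}y_{\mathsf d_i}-1)$ |
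| end | $\epsilon^2$ | $0$ |

**Timers.** Timer $i$ has two *carriers* $\mathsf c_i^\pm$, two *gates* $\mathsf g_i^\pm$, a *leader* $\mathsf l_i$ and a *detector* $\mathsf d_i$. There is one further detector $\mathsf d_\circ$. Write

$$z_i=\tfrac12(y_{\mathsf c_i^+}-y_{\mathsf c_i^-}),\qquad w_i=\tfrac12(y_{\mathsf g_i^+}-y_{\mathsf g_i^-}),\qquad\mu_i=1-(1-r_i)g.$$

The block of $W$ on the two carriers has eigenvalue $1-a$ on $(1,1)$ and eigenvalue $\mu_i$ on $(1,-1)$. Both carriers have the constant drive $10Z$. The other timer units and $\mathsf d_\circ$ have rate $a$ and the following drives.

| Unit | Drive |
|---|---|
| $\mathsf l_i$ | $P_i+\frac14$ |
| $\mathsf g_i^\pm$ | $f(P_i+\frac14)+\omega y_{\mathsf l_i}\pm\eta z_i$ |
| $\mathsf d_i$ | $P_i+\epsilon^3(z_i/Z-1)$ |
| $\mathsf d_\circ$ | $P_\circ+\epsilon^3(1+\sum_iz_i/Z)$ |

The function $f$ is affine and is determined by

$$f(1)=1-\frac\omega2,\qquad f(\pi_*)=a+\frac{a\omega}2-\omega,\qquad\pi_*:=a-2\omega-\omega^2.\tag{6}$$

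It is increasing, and $|f(\pi)-\pi|\le2\omega$ on $[-0.3,1.3]$.

**Output and padding.** Unit $p$ is the *output*. Its drive is

$$1+\theta\big(3s_{\rm end(main)}+z_{i_*}/Z-\tfrac72\big).\tag{7}$$

Let $M'$ be the leading principal submatrix of $M$ of order $p-1$, and let $\mathbf m$ be the off-diagonal part of the last column. Set

$$W_{pp}=1+\beta-\mathbf m^{\mathbb T}\big((1+\beta)I-M'\big)^{-1}\mathbf m.$$

To enlarge $p$, we may add units with zero drive and diagonal entry $1$. These stay zero.

**Lemma 4.1** *Let $\tau=2\gamma(1+\beta)/(\gamma+1)$ and $A=\frac\tau2I-M$. Then $\|M'-I\|\le3a$, $\|\mathbf m\|\le2\theta$, $A\prec0$ and $\tau=2\gamma\|A\|$. A common rescaling of $A,\nu,\tau$, which does not change (2), gives an $O(p^3\log p+p\log B)$-bit instance computable in polynomial time.*

**Proof:** Every entry of $M'-I$ is $O(\epsilon^2)$, except for the carrier blocks, the diagonal entries of units of rate $a$, and the entries $\omega$. The absolute row sums are thus at most $a+2\omega+O(\epsilon)\le3a$. The bound on $\mathbf m$ follows from (7).

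By the Schur complement, the largest eigenvalue of $M$ is exactly $1+\beta$. The smallest is at least $1-4a$, which exceeds $\frac\tau2=1-\frac1{2(\gamma+1)}$. Hence $A\prec0$ and $\|A\|=(1+\beta)/(\gamma+1)$.

The data other than $W_{pp}$ have a common denominator with $O(m^2\log p+\log B)$ bits, and $m\le p$. Cramer's rule for $W_{pp}$ costs a further factor $O(p)$. □

**Lemma 4.2** *Suppose that $x^k$ is a positive multiple of $(1;\theta y^k)$ with $\|y^k\|_\infty=O(Z)$. Put $\lambda_k=1+\theta^2b^{\mathbb T}y^k$ and $\hat y=(Wy^k+b)/\lambda_k$. Then $\lambda_k=1+O(\theta/Z^2)$, and $x^{k+1}$ is a positive multiple of $(1;\theta y^{k+1})$ with $y_v^{k+1}\in\{0,\hat y_v\}$. The candidate $\hat y_v$ is kept if $|\hat y_v|>1+\delta$ and dropped if $|\hat y_v|<1-\delta$.*

**Proof:** We have $\|b\|_\infty=O(Z)$, $\|Wy^k\|_\infty=O(Z)$ and $\theta^2pZ^2=\theta/Z^2$. Also, $\zeta=Mx^k=x_1^k\lambda_k(1;\theta\hat y)$. Hence $\lambda_k$, $x_1^k$, $\zeta_1$ and $\|\zeta\|$ all equal $1+O(\theta/Z^2)$.

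Lemma 2.1(ii) shows that the first coordinate is kept. It then gives $\zeta_v^2\ge\theta^2\zeta_1$ for each unit that is kept, and $\zeta_v^2\le\theta^2\|\zeta\|$ for each unit that is dropped. □

A unit is *on* if it is nonzero, and it *fires at time $k$* if it is off at $k$ and on at $k+1$. The *input* of a unit of rate $\alpha$ is $u_v=\hat y_v-(1-\alpha)y_v$. It equals the drive plus the reactions plus $O(\delta)$. For $y_v\ge0$, Lemma 4.2 gives the following rules, which we use without further comment.

- An off unit fires if $u_v>1+\delta$, and stays off if $|u_v|<1-\delta$.
- An on unit has $y_v\ge1-\delta$, and stays on if $u_v\ge1/2$.
- If $u_v\ge-3/4$, the next value is nonnegative.
- If the unit is on at time $k+1$, then $s_v^{k+1}=(1-\alpha)s_v^k+\alpha u_v^k$.

We argue by induction on time under the following standing bounds.

**(B)** *The output is off. The levels of chain units, gates, leaders and detectors lie in $[0,2]$, and those of end units are at most $1+\epsilon$. The carriers lie in $[0,12Z/a]$, and $0\le z_i\le2Z$.*

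These hold at time $0$. If they hold through time $k$, the arguments below describe the sequence through time $k+1$. Lemmas 4.3 and 4.4 recover the level bounds at that time, and Steps 1 and 2 of Proposition 4.1 recover the carrier bounds. Thus (B) holds until the output fires.

### 4.3 Behavior of the chains

Each time a call is made, let $t_1<t_2<t_3$ be the firing times of its start unit, its stop unit and the successor of its stop unit. Times not yet reached are read as $+\infty$. A supply $P$ has a *pulse of order $h$* on $[t_1,t_3]$ if, with $q=1-\alpha_h$ and some $c=\frac32+O(\epsilon)$,

$$|P^k-\bar P^k|\le24\sigma_h,\qquad\bar P^k:=1-c\,q^{k-t_1}-\tfrac32\big(1-q^{(k-t_2)_+}\big),\tag{8}$$

and both $q^{t_2-t_1}$ and $q^{t_3-t_2}$ are $O(\epsilon)$.

The function $\bar P$ is at most $1$, increases until $t_2$, decreases afterwards, and changes by $O(\epsilon)$ per step. Since $q^T\le\sigma_{m+1}$, we have $P=1+O(\sigma_h)$ on $[t_1+T,t_2]$.

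During the last $\lfloor1/\alpha_h\rfloor$ steps of the pulse, $P=-\frac12+O(\epsilon)$. An on unit with input $P+O(\epsilon)$ loses at least $1/4$ in each of these steps. If its rate is $\alpha_{h-1}$, its value is at most $2/\alpha_{h-1}$, so it is off at $t_3$. We call this the *reset property*.

**Lemma 4.3** *Under (B), chain levels lie in $[0,1+O(\epsilon^2)]$ and the following assertions hold.*

*(i) The main chain fires in order and stays on. Any other chain is off outside the intervals $(t_1,t_3)$ of calls to it. During such a call, its units fire once, in order, before $t_2$, and stay on until $t_2$. Hence calls made at the same height do not overlap, and the calls to letters follow the word of the program.*

*(ii) A call made at height $h$ produces a pulse of order $h$. Outside its pulses, a supply (5) equals $-\frac12+O(\epsilon)$.*

*(iii) A wait unit fires only if the called end unit has level at least $1-2\epsilon$, or, at height $1$, a detector of the called letter is on.*

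*(iv) The first unit of a called chain fires by $t_1+T$, and that of the main chain fires at time $0$. Every later unit other than a wait unit fires within $T$ steps of its predecessor. A wait unit of height at least $2$ fires within $T$ steps of the called end unit. A wait unit of height $1$ has fired by any time $k\ge t_1+T$ at which a detector of its letter is on.*

**Proof:** We prove (i)–(iii) by downward induction on the height $h$ of a procedure $Q$. By the induction hypothesis, $P_Q$ has nonoverlapping pulses of order $h+1$, and at most one chain of height $h+1$ is nonzero at any time. For the main procedure, read $\bar P\equiv1$, $t_1=0$ and $t_2=\infty$.

We first list the reactions on a unit $v$ of $Q$. Its successor $v^+$, if any, contributes $\kappa_{v^+}s_{v^+}$. A start or stop unit receives $O(\alpha_h/\alpha_{h-1})=O(\epsilon^2\sigma_h)$ from the $O(1)$ units that it supplies. The end unit receives $\epsilon^4s_{v'}$ from each wait unit $v'$ of a call to $Q$, and at most two of these are on. There are no other reactions, so

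$$u_v=P_Q+\kappa_vR_v+\kappa_{v^+}s_{v^+}+O(\epsilon^2\kappa_v).\tag{9}$$

In particular, $u_v=P_Q+O(\epsilon^2)$. This proves the level bounds and shows that a zero chain stays zero between pulses. Consider now a pulse at whose beginning the chain is zero.

**Case 1: $t_1\le k\le t_2$.** Suppose that the on units form an initial segment of the chain. Then the successor of an off unit is off. Moreover, $P_Q\le1+24\sigma_{h+1}$ and $\sigma_{h+1}\le\epsilon^2\kappa_v$. By (9), an off unit can fire only if

$$R_v\ge-O(\epsilon^2).\tag{10}$$

Since $F_v\le O(\epsilon)$ by (B), this forces $s_{v^-}\ge1-O(\epsilon)$. So only the first off unit can fire.

When the first unit of the chain fires, (9) gives $P_Q\ge1-2\epsilon\sigma_h$. Since $\bar P$ increases, $P_Q=1+O(\epsilon\sigma_h)$ from then until $t_2$. Every unit that has fired therefore has input $1+O(\epsilon^2)$ and stays on. While the end unit is off, (9) and (B) put these inputs within $4\sigma_h$ of $1$. Writing $t_v$ for the firing time of $v$, we obtain

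$$s_v^k=1-(1-\alpha_h)^{(k-t_v)_+}+e_v^k,\tag{11}$$

where $|e_v^k|\le4\sigma_h$ up to the firing time of the end unit, and $e_v^k=O(\epsilon^2)$ up to $t_2$.

For a wait unit, (10) and (11) give $F_v\ge-\epsilon-O(\epsilon^2)$, which proves (iii). For all consecutive units they give $(1-\alpha_h)^{t_v-t_{v^-}}=O(\epsilon)$.

Now substitute (11) into (5). For each call made by $Q$ this yields (8), because at most four units contribute, each with error at most $\frac32\cdot4\sigma_h$. An earlier call to the same procedure only changes $c$ by $O(\epsilon)$. Outside these calls, $Q$ contributes $O(\epsilon)$ to (5).

**Case 2: $t_2\le k\le t_3$.** By (iii) at height $h+1$ and (11), all units of $Q$ have fired and have levels $1+O(\epsilon)$ at $t_2$. They all have input $\bar P+O(\epsilon^2)$, so their levels differ by $O(\epsilon)$ as long as all are on.

When the first of them is dropped, it satisfies $y_v\le2$ and $u_v\le\alpha_h+2\delta$. At that time all levels are $O(\epsilon)$ and $\bar P\le O(\epsilon)$. Both bounds persist because $\bar P$ decreases, and no unit fires again. Thus $Q$ contributes $O(\epsilon)$ to (5) throughout this case. By the reset property, its chain is zero at $t_3$.

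This completes the induction. The constants do not grow with the number of heights, since their derivation uses only (B) and the explicit constants $24$ and $2$ in (8) and (iii).

For (iv), note that $P_Q=1+O(\epsilon^2\kappa_v)$ on $[t_1+T,t_2]$. By (9), an off unit then fires if $R_v\ge\epsilon/2$. By (11), each unit has level $1+O(\epsilon^2)$ from $T$ steps after it fires until $t_2$. An on detector has value at least $1-\delta$. These facts give $R_v\ge\epsilon/2$ in each situation listed. □

### 4.4 Behavior of the timers

**Lemma 4.4** *Under (B), gates, leaders and detectors have levels in $[0,2]$ and are off outside their own pulses. During a pulse the following assertions hold.*

*(i) The two gates switch on simultaneously and switch off simultaneously. They are on throughout $[t_1+T,t_2]$.*

*(ii) The detector $\mathsf d_i$ fires only if $z_i\ge(1-\epsilon)Z$. If it is off at a time in $[t_1+T,t_2]$ with $z_i\ge(1+\epsilon)Z$, it fires. The detector $\mathsf d_\circ$ fires by $t_1+T$. A detector that fires before $t_2$ stays on until $t_2$.*

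**Proof:** All these units have inputs in $[-3/4,3/2]$, which gives the level bounds. If they are off when a pulse ends, their inputs lie in $[-3/4,0]$ until the next pulse.

**(i)** Put $\pi=\bar P+\frac14$. Since $\eta z_i\le2\epsilon$, the inputs are

$$u_{\mathsf l}=\pi+\omega(y_{\mathsf g^+}+y_{\mathsf g^-})+O(\epsilon),\qquad u_{\mathsf g^\pm}=f(\pi)+\omega y_{\mathsf l}+O(\epsilon).$$

As $\pi$ rises, the leader fires at $\pi=1+O(\epsilon)$. Up to that time the gate inputs are at most $1-\omega/2+O(\epsilon)$, by (6). One step later they are at least $1+\omega/2-O(\epsilon)$, so both gates fire together. This happens at least $1/\alpha_1$ steps before both $t_2$ and $t_1+T$. All three inputs then exceed $1/2$ until $t_2$.

While all three units are on, their update is an affine map plus $O(\epsilon)$. This map contracts the maximum norm by the factor $1-a+2\omega\le1-a/2$. Its fixed point has leader value $l(\pi)$ and common gate value $G(\pi)$, where

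$$al=\pi+2\omega G,\qquad aG=f(\pi)+\omega l.$$

Both are strictly increasing affine functions, and (6) gives $l(\pi_*)=1$ and $G(\pi_*)=1+\omega/2$. The fixed point moves by $O(\epsilon)$ per step. Hence, from $t_2$ until one of the three units is dropped, their values and candidates are within $O(\epsilon)$ of it.

At the first step at which one is dropped, the leader still has value at least $1-\delta$. So $\pi\ge\pi_*-O(\epsilon)$, and both gates are kept. It is therefore the leader that is dropped, which forces $\pi=\pi_*+O(\epsilon)$. In the next step both gates have candidates $1-\omega/2+O(\epsilon)$ and are dropped together. Once the leader is off, all three inputs lie in $[-1/2,1/2]$, so none fires again. These events precede $t_3$, since $\pi=-\frac14+O(\epsilon)$ during the final part of the pulse.

**(ii)** The reaction of a wait unit $v$ on a detector is $2\epsilon^5s_v/a=O(\epsilon^5)$. Thus the input of $\mathsf d_i$ is $\bar P+\epsilon^3(z_i/Z-1)+O(\epsilon^5)$, and that of $\mathsf d_\circ$ is at least $\bar P+\epsilon^3-O(\epsilon^5)$. The assertions follow from the properties of $\bar P$, and the reset property shows that the detectors are off at $t_3$. □

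We can now show that the PGM executes the program.

**Proposition 4.1** *For every sequence generated by (2) on the above instance, there is an execution of the word of the program with $\ell^0\le3\ln Z$ and the following properties.*

*(i) $\|x^k-\mathbf e_1\|\le\epsilon$ for all $k\le D_1+\cdots+D_K$.*

*(ii) If $\ell_{i_*}^K\ge2$, then $\|x^k-\mathbf e_1\|\le\epsilon$ and $x_p^k=0$ for all $k$.*

*(iii) If $\ell_{i_*}^K\le0.1$, then $\|x^*-\mathbf e_p\|\le\epsilon$ and $\limsup_k\|x^k-x^*\|^{1/k}\le1-\beta/2$.*

**Proof: Step 1: the recursion of a timer.** The reactions on the two carriers are opposite, so their mean obeys $\lambda_k\bar y^{k+1}=(1-a)\bar y^k+10Z$. It lies in $[9Z,11Z/a]$ for $k\ge1$, and both carriers are always kept. Since the gates switch together, we have the exact relations

$$\begin{aligned}\lambda_kz_i^{k+1}&=\mu_iz_i^k+\eta w_i^k+\frac{\epsilon^3}{2Z}\big(y^k_{\mathsf d_i}+y^k_{\mathsf d_\circ}\big),\\ \lambda_kw_i^{k+1}&=\begin{cases}\eta z_i^k+(1-a)w_i^k&\text{if the gates are on at time }k+1,\\0&\text{otherwise.}\end{cases}\end{aligned}\tag{12}$$

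The matrix $\begin{pmatrix}\mu_i&\eta\\\eta&1-a\end{pmatrix}$ is positive definite. Its larger eigenvalue $\mu_i'$ has an eigenvector $(1,\chi_i)$ with $\mu_i'=\mu_i+\eta\chi_i$ and $\chi_i=\eta/(\mu_i'-1+a)$. Hence

$$\chi_i=\frac\eta a(1+O(g)),\qquad\mu_i'=1+r_ig+O(g^2).$$

The other eigenvector is $(\chi_i,-1)$, so (12) preserves $0\le w_i\le\chi_iz_i$. We also have $\lambda_k=1+O(\epsilon g/B)$.

Initially all $z_i$ vanish. During the call to $\{\circ\}$ the gates are off, and all timers receive the same positive increments for between $1$ and $O(T)$ steps. Since $gT=O(\epsilon^2)$, at the end of this call the $z_i$ agree up to a factor $1+O(\epsilon)$ and lie in $[\epsilon^3/(4Z),1]$. Call $\ln(Z/z_i)$ the *true depth*, and let $\ell^0\in[1,3\ln Z]$ be the true depth of one timer at that moment.

**Step 2: the total error.** For each later call to a letter, let $t_d$ be the first time at which one of its detectors fires. The steps with $t_1+T\le k<t_d$ are its *waiting steps*.

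By Lemmas 4.3(iv) and 4.4(ii), at most $T+1$ other steps separate two consecutive firings of chain units. There are at most $7\cdot2^m$ such firings. Let $t_E$ be the firing time of the main end unit. Then only $O(2^mT)$ steps up to time $t_E+T$ are not waiting steps.

A detector $\mathsf d_i$ fires with $z_i\ge(1-\epsilon)Z$ and is off again within $O(T)$ steps. Since $z_i^{k+1}\ge(1-2g)z_i^k$, we have $z_i\ge Z/2$ whenever it is on. Its term in (12) is then $O(\epsilon^3/Z^2)z_i=O(g)z_i$. Consequently, every step after the call to $\{\circ\}$ changes each true depth by $O(g)$. The steps that are not waiting steps change it by $O(2^mTg)=O(\epsilon^2)$ in total.

In a waiting step, a timer outside the current letter decreases. A timer in the letter has $z_i<(1+\epsilon)Z$, since otherwise its detector would fire. It follows that $z_i\le(1+O(\epsilon))Z$ throughout. After $t_E$, all $z_i$ decrease while the output is off. This completes the verification of (B).

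**Step 3: the execution.** By (7), the output cannot fire while the main end unit is off. Consider the waiting steps of $S_j$. All detectors are off during them, so each step multiplies

- $z_i$ by exactly $\mu_i/\lambda_k$, if $i\notin S_j$;
- $z_i+\chi_iw_i$ by exactly $\mu_i'/\lambda_k\ge1+r_ig/2$, if $i\in S_j$.

There are therefore finitely many of these steps. Let $D_j$ be $g$ times their number. The logarithms of the two multipliers sum to $-(1+O(\epsilon))(1-r_i)D_j$ and $(1+O(\epsilon))r_iD_j$, respectively. Define $\ell_i^j$ by subtracting the corresponding sum from $\ell_i^{j-1}$. This gives Definition 4.1(ii).

Since $1\le(z_i+\chi_iw_i)/z_i\le1+O(g)$ and $K\le2^m$, Step 2 shows that $\ell_i^j$ is within $O(\epsilon)$ of the true depth at $t_d$. All true depths are at least $-O(\epsilon)$, and the timer whose detector fires has true depth $O(\epsilon)$. We have thus obtained an execution.

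There are $\sum_jD_j/g\ge\sum_jD_j$ waiting steps. Under (B), $\|x^k-\mathbf e_1\|=O(\theta\sqrt p\,Z)\le\epsilon$. This proves (i).

**Step 4: the output.** In case (ii), $z_{i_*}\le0.2Z$ from $t_E$ on. The drive (7) then stays below $1-\theta/4$, and the output never fires. In case (iii), $z_{i_*}\ge0.8Z$ until $t_E+T$ unless the output has already fired. By (7) and (11), it fires by that time.

For any bounded number of further steps, $\|y\|_\infty=O(Z)$ still holds, so Lemma 4.2 applies. The drive (7) is $1+O(\theta Z)$, and $y_p$ gains at least $1/2$ per step. After $O(1)$ steps we have $x_p^k\ge20\theta/\beta$.

Whenever this inequality holds, $(Mx^k)_p\ge W_{pp}x_p^k-2\theta\ge(1+0.8\beta)x_p^k$, and coordinate $p$ is kept by Lemma 2.1(ii). For $\vartheta_k=\|(x_1^k,\ldots,x_{p-1}^k)\|/x_p^k$, Lemma 4.1 gives

$$\vartheta_{k+1}\le\frac{(1+3a)\vartheta_k+2\theta}{1+0.8\beta}\le\Big(1-\frac\beta2\Big)\vartheta_k+2\theta.$$

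Hence the inequality $x_p^k\ge20\theta/\beta$ persists, and $\limsup_k\vartheta_k\le4\theta/\beta$. This gives $\|x^*-\mathbf e_p\|\le\epsilon$.

By Lemma 3.1 there is a last phase, and its support $J$ contains $p$. The largest eigenvalue of $M_{JJ}$ is at least $W_{pp}$, and the others are at most $1+3a$ by interlacing. The limit belongs to the largest one, so the rate is at most $(1+3a)/W_{pp}\le1-\beta/2$. □

## 5 Lower bounds for the PGM

### 5.1 A doubly exponential delay

**Theorem 5.1** *Fix a rational $\gamma>1$. For all sufficiently large $p$ and all $L\ge p^4$, there is an $L$-bit instance with $A\prec0$, $\tau=2\gamma\|A\|$ and $x^0=\mathbf e_1$ on which every sequence generated by (2) satisfies*

$$\|x^k-x^*\|\ge1\quad\text{and}\quad\Phi_\nu(x^k)-\Phi_\nu(x^*)\ge\tfrac12\|A\|\qquad\text{for all }k\le2^{L\,2^{p/12}},$$

*while $\limsup_k\|x^k-x^*\|^{1/k}\le1-\frac1{4\gamma}$.*

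**Proof:** Use two slow timers, $i_*=2$, $B=2^{\lfloor L/p^2\rfloor}$, and the word $\{\circ\}(\{1\}\{2\})^{2^n}$. Each doubling takes one procedure with seven units. Carrying $\{\circ\}$ up one height takes one procedure with four units. With padding, we may thus take $n=p/11-O(1)$. By Lemma 4.1, the instance has at most $L$ bits.

In any execution, $D_1\ge0.9B/1.1\ge B/2$. After the $j$th letter, the timer outside it has depth at least $0.87D_j-0.1$. Therefore

$$D_{j+1}\ge\frac{B}{1.1}(0.87D_j-0.2)\ge\frac B2D_j.$$

It follows that $\log_2D_K\ge2^{n+1}\log_2(B/2)\ge L\,2^{p/12}$ for large $p$.

The last letter is $\{2\}$, so parts (i) and (iii) of Proposition 4.1 apply. They give the distance bound and the rate. Before rescaling, the value gap is $\beta-O(\epsilon)$, and $\beta/\|A\|=(\gamma+1)/(2\gamma+1)>1/2$. □

**Remark 5.1** **(i)** Any constants for which (3) holds on this instance satisfy $\ln c_1/\ln(1/\varrho)\ge\lfloor2^{L\,2^{p/12}}\rfloor$.

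**(ii)** For covariance matrix $M$ and penalty $\nu$, the method GPower$_{\ell_0}$ of [7] keeps the entries of $Mx^k$ whose squares exceed $\nu\langle x^k,Mx^k\rangle$ and then normalizes. This rule also satisfies Lemma 4.2 and keeps coordinate $p$ in Step 4. Its loading vectors, started at $\mathbf e_1$, therefore stay near $\mathbf e_1$ for at least $2^{L\,2^{p/12}}$ steps and eventually stay near $\mathbf e_p$.

### 5.2 EXPTIME-hardness of locating the limit

Take $B=30$, two slow timers $1,2$, and a set $\mathcal F$ of fast timers. The set $\mathcal F$ consists of a reference timer $0$ and disjoint pairs $\{i,\bar i\}$. Each pair is a *register* with value $V_i=\ell_i-\ell_{\bar i}=-V_{\bar i}$. After $\{\circ\}$, we use only the letters $\{1\}$, $\{2\}$ and subsets of $\mathcal F$.

Let $\Theta$ denote the total duration so far. The depth of a fast timer falls at a rate in $[0.675,0.825]$ when it belongs to the letter, and otherwise rises at a rate in $[0.225,0.275]$. A letter containing both or neither of two fast timers leaves their difference exactly unchanged. Definition 4.1 also gives

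$$|V_i|\le1.1\Theta,\qquad\ell_1+\ell_2\ge2+0.8\Theta.\tag{13}$$

For an integer $N$, define the words

$$\mathrm{PUMP}=\{1\}\{2\},\qquad\mathrm{ALIGN}(S)=\big(S\,(\mathcal F\setminus S)\big)^N,$$

$$\mathrm{MOVE}(i,\mathcal T)=\mathrm{PUMP}\ \{0\}\ \mathrm{ALIGN}(\{i,\bar i\})\ \mathrm{ALIGN}(\{i\}\cup\mathcal T).$$

Here $\mathcal T$ consists of timers from registers other than $\{i,\bar i\}$, with at most one from each. Put $X=\ell^0+\Theta+N$.

**Lemma 5.1** *There is an absolute constant $C$ such that the following assertions hold in every execution.*

*(i) PUMP multiplies $1+\Theta$ by at least $11$, and leaves every fast timer at depth at least $\max_j|V_j|+2$.*

*(ii) A single letter, or an entire ALIGN, multiplies $X$ by at most $C$. If $CX\le4^N$ before $\mathrm{ALIGN}(S)$, then afterwards the minimum depths in $S$ and in $\mathcal F\setminus S$ both lie in $[-0.1,0.5]$.*

*(iii) If $CX\le4^N$ throughout, $\mathrm{MOVE}(i,\mathcal T)$ subtracts $(V_i)_+$ from $V_j$ for each $j\in\{i\}\cup\mathcal T$, with error at most $1.2$. The other registers are unchanged.*

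**Proof: (i)** By (13), one slow timer has depth at least $1+0.4\Theta$. So PUMP lasts at least $30(0.9+0.4\Theta)/1.1\ge10(1+\Theta)$. It adds at least $2.25(1+\Theta)$ to each fast depth and changes no register. The claim follows from (13).

**(ii)** All depths are $O(X)$, so a single letter lasts $O(X)$. Within ALIGN, let $h_t$ be the minimum depth in its $t$th letter just before that letter is read, and let $h_{2N+1}$ be the final minimum in $S$. The $t$th letter lasts at most $(h_t+0.1)/0.675$. For $t\ge2$ this gives

$$h_{t+1}\le0.1+\frac{0.275}{0.675}(h_t+0.1)\le0.15+\frac{h_t}2.$$

Since $h_1,h_2=O(X)$, the total duration is $O(X)$ and $h_{2N+1}\le0.3+O(4^{-N}X)$. The final minimum in $\mathcal F\setminus S$ is at most $0.1$.

**(iii)** Let $V^*=\max_j|V_j|$. After $\mathrm{PUMP}\,\{0\}$, we have $|\ell_0|\le0.1$, and all other fast depths are at least $V^*+2$. The first ALIGN changes no register. After it, both $\ell_0$ and $\ell_i-(V_i)_+=\min(\ell_i,\ell_{\bar i})$ lie in $[-0.1,0.5]$, while fast timers outside $\{0,i,\bar i\}$ have depth at least $V^*+1.8$.

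For $S=\{i\}\cup\mathcal T$, the difference $\min_S\ell-\min_{\mathcal F\setminus S}\ell$ is therefore within $0.6$ of $(V_i)_+$. The second ALIGN brings it within $0.6$ of zero and preserves all differences inside each of the two sets. □

**Theorem 5.2** *Fix a rational $\gamma>1$ and a language in EXPTIME. From an input word, one can compute in polynomial time an integer instance with $A\prec0$, $\tau=2\gamma\|A\|$ and $x^0=\mathbf e_1$ such that the limit of every sequence generated by (2) satisfies:*

*(i) $\|x^*-\mathbf e_p\|\le1/p$, if the input belongs to the language;*

*(ii) $\|x^*-\mathbf e_1\|\le1/p$ and $x_p^*=0$, otherwise.*

*Consequently, no polynomial-time algorithm finds the support of the limit, or approximates the limit within distance $1/2$, on all instances.*

**Proof:** Let a fixed Turing machine decide the language within $2^n$ steps, where $n$ is polynomial in the input length, exceeds it, and is sufficiently large. Appendix B gives a constant number of registers and sequences of moves LOAD, STEP and OUT with the following property. Start with $V_u=U>0$ and all other registers zero. If the moves are exact, $\mathrm{LOAD}\ \mathrm{STEP}^{2^n}\,\mathrm{OUT}$ produces $V_o\ge U$ on acceptance and $V_o\le-U$ on rejection. It contains $O(2^n)$ moves.

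Let $N_0=O(2^n)$ be a power of two bounding this number. Take $i_*=\bar o$ and the word

$$\{\circ\}\ \mathrm{PUMP}^{N_0}\ \{\bar u\}\ \mathrm{LOAD}\ \mathrm{STEP}^{2^n}\ \mathrm{OUT}\ \{o,\bar o\}.$$

Choose $N=C'N_0$, with $C'$ a large constant power of two. By repeated doubling, the word has a program of size polynomial in $n$. Hence the instance is computable in polynomial time, and $\ell^0\le3\ln Z\le N$. The word consists of $O(N_0)$ single letters and ALIGN blocks. By Lemma 5.1(ii), $X\le2^{O(N_0)}N$ throughout, so $CX\le4^N$ when $C'$ is large.

After $\mathrm{PUMP}^{N_0}$, all fast timers have the same depth, which is at least $1+0.225(11^{N_0}-1)$. The letter $\{\bar u\}$ then gives $U=V_u\ge11^{N_0}/5$ and leaves the other registers zero.

An exact move is $2$-Lipschitz in the maximum norm. By Lemma 5.1(iii), the accumulated error is thus at most $2^{N_0+1}\le U-3$. So $V_o\ge3$ on acceptance and $V_o\le-3$ on rejection. After the last letter, $\ell_{\bar o}\le0.1$ in the first case and $\ell_{\bar o}\ge2.9$ in the second.

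Proposition 4.1 now gives (i) and (ii). The final assertion follows because $\mathrm P\ne\mathrm{EXPTIME}$ [5]. □

## 6 Conclusions

We have shown that, in exact arithmetic with a fixed tie-breaking order and $L\ge p^4$, the worst-case delay before the PGM approaches its limit is $2^{L\,2^{\Theta(p)}}$. The hard instances have KL exponent $1/2$ and an asymptotic rate depending only on $\gamma$, so neither property controls the delay. Locating the limit by any other means is EXPTIME-hard. We have not determined the constant in the top exponent, which lies between $1/12$ and $1$, or whether a doubly exponential delay can occur with substantial probability from a random starting point.

## Appendix A

**Proof of Lemma 2.2:** The minimal polynomial $\psi$ of $N$ is monic with integer coefficients and simple roots $\rho_i\in(0,R]$. Its discriminant is a nonzero integer, so $|\rho_i-\rho_{i'}|\ge R^{-q^2}$ for $i\neq i'$.

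Let $\Psi(s,t)=(\psi(s)-\psi(t))/(s-t)$ and $G(t)=f^{\mathbb T}\Psi(N,t)h\in\mathbb Z[t]$. Then $G(\rho_i)=c_i\psi'(\rho_i)$, with $|c_i|\le F$ and $|\psi'(\rho_i)|\le R^q$. The polynomial $\prod_i(t-G(\rho_i))$ has integer coefficients, so the product of its nonzero roots has absolute value at least $1$. Every nonzero $c_i$ therefore satisfies $|c_i|\ge(FR^q)^{-q}$.

The sum of the absolute values of the other terms, divided by that of the leading nonzero term, is thus at most $qF(FR^q)^q(1-R^{-q^2-1})^j$. This is at most $\varepsilon$ in the stated range of $j$. □

## Appendix B

This appendix builds LOAD, STEP and OUT from exact moves.

Let $s$ be a spare register with value zero. The sequence $\mathrm{MOVE}(i,\{\bar s,j\})\,\mathrm{MOVE}(s,\{\bar i\})$ subtracts $(V_i)_+$ from $V_j$ and restores $V_i$ and $V_s$. Using $\bar i$ or $\bar j$ as well, we can add $\pm(V_i)_+$ or $\pm V_i$ to another register. The sequence $\mathrm{MOVE}(i,\emptyset)\,\mathrm{MOVE}(\bar i,\emptyset)$ clears a register. Hence every fixed composition of integer linear maps and positive parts is computed by a fixed sequence of moves, with work registers that start and end at zero.

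We may assume that the machine has one tape over $\{0,1\}$, with a suitably encoded input, and that its halting states are absorbing. Encode its state by a vector of indicators. As in [13], encode each half of the tape, read outward as $b_1b_2\cdots$, by a Cantor number, here $\xi=\sum_j2b_j3^{-j}\in[0,1]$. Reading the first bit, removing it, and prefixing a bit $b$ are given by

$$b_1=(3\xi-1)_+-(3\xi-2)_+,\qquad\xi\mapsto3\xi-2b_1,\qquad\xi\mapsto(\xi+2b)/3.$$

For $c\in\{0,1\}$ and $\xi\in[0,1]$, we have $c\,\xi=(\xi+c-1)_+$. This implements conjunctions and the selection of the applicable transition. One machine step is therefore a fixed composition of rational affine maps and positive parts.

Replace the constant $1$ by the register $V_u$. The resulting map is positively homogeneous, so multiplying it by a suitable integer $d\ge1$ clears all denominators. We obtain a fixed sequence STEP that sends $U\cdot(1,\text{configuration})$ to $dU\cdot(1,\text{next configuration})$.

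In the same way, LOAD sets the initial state and prefixes the input bits one at a time, with $O(1)$ moves per bit. Finally, OUT writes $2V_{\rm acc}-V_u$ into register $o$, where $V_{\rm acc}$ is the register of the accepting state. The value $V_u$ never decreases from one encoded configuration to the next, so $V_o\ge U$ on acceptance and $V_o\le-U$ on rejection.
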